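\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\id}{\mathsf{id}}
\newcommand{\eps}{\epsilon}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\bq}{\mathbf q}
\newcommand{\bu}{\mathbf u}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bD}{\boldsymbol\Delta}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bze}{\boldsymbol\zeta}
\newcommand{\tM}{\widetilde M}
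\newcommand{\tLa}{\widetilde\Lambda}
\newcommand{\tL}{\widetilde{\mathcal L}}
\newcommand{\tW}{\widetilde W}
\newcommand{\tq}{\widetilde q}
\newcommand{\tbq}{\widetilde{\mathbf q}}

\begin{document}

\title[The Welfare Gain from Restricted Participation]{A Sharp Bound on the Welfare Gain from Restricted Participation in Linear-Quadratic Thin Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a thin market, barring traders from securities or splitting trade across venues can increase welfare. We determine by how much. The setting is the static uniform-price double auction, with linear-quadratic (CARA-normal) traders whose linear demand schedules are contingent on the prices of everything they trade. Welfare is the aggregate gain from trade. No combination of participation restrictions, decentralisation and quadratic levies multiplies equilibrium welfare by more than $9/8$, although equilibrium can be arbitrarily inefficient. The constant is sharp. When traders may disagree on the covariance matrix, it is approached by starting from full participation and barring one trader from one security. When they agree on it, the gain over full participation is at most $2\%$, whatever their risk tolerances. Finally, under disagreement it is NP-hard to distinguish markets where participation restrictions achieve nearly the factor $9/8$ from markets where they achieve nearly nothing. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time rule for choosing restrictions has a better constant worst-case guarantee than imposing none.
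\end{abstract}

\maketitle

\section*{Introduction}

\subsection*{Discussion}

When traders take prices as given, equilibrium maximises the gains from trade, and removing a trading opportunity cannot increase them. With price impact, it can. \citet{MR17} showed that a decentralised market may generate more welfare than the centralised market with the same traders and assets, provided that risk aversions differ. \citet{AK24} allowed traders to disagree on the covariance matrix of payoffs, and proved that there is a unique linear equilibrium whenever each security is open to at least three traders. They then gave an example with equal risk aversions in which barring one trader from one security increases welfare.

These findings weaken the usual case for open and integrated markets, but they do not say by how much. Three questions remain.

The first is how large the gain from a restriction can be. A thin market may realise an arbitrarily small fraction of the available gains from trade (Remark~\ref{rem:poa}), so a comparison with the efficient allocation gives no bound at all.

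The second is whether the type of heterogeneity matters. Anthropelos and Kardaras argue that disagreement on second moments is more important for welfare than differences in risk aversion. Since each of the two can make a restriction beneficial, this is a claim about magnitudes.

The third is how to recognise the markets in which restrictions help. Anthropelos and Kardaras point out that their example yields no general conditions for this.

We answer the three questions in their model, for arbitrary numbers of traders and securities.

\subsection*{Contributions}

Traders have linear-quadratic preferences and submit linear demand schedules with symmetric slopes, contingent on the prices of everything they may trade. We start from a reference market in which each security has one price and is open to at least three traders, and we write $W$ for its equilibrium gains from trade. An \emph{intervention} may bar traders from securities, exclude traders, delist or bundle securities, split trade across venues, and charge trader-specific quadratic levies, whose proceeds count towards welfare. We write $\tW$ for the gains from trade in any equilibrium after the intervention.

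Theorem~\ref{thm:ceiling} states that
\[
\tW\le \tfrac98\, W
\]
for all beliefs, risk tolerances and endowments. In particular, lifting restrictions, admitting traders or listing new securities never destroys more than one ninth of the gains from trade.

Theorem~\ref{thm:common} treats a reference market with full participation whose traders agree on the covariance matrix. This is the centralised market of \citet{MR17}. There, $\tW\le\frac{51}{50}W$ for all risk tolerances, so decentralisation adds at most $2\%$. We do not claim that this second constant is optimal.

Theorem~\ref{thm:sharp} shows that $9/8$ is optimal once covariance beliefs may differ. It is approached from full participation, with equal risk tolerances, by barring a single trader from a single security. The largest gain over full participation is therefore as follows; the first row goes back to \citet{MR17}.
\begin{center}
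\smallskip
\begin{tabular}{llc}
\hline
Covariance beliefs & Risk tolerances & Supremum of $\tW/W-1$\\
\hline
common & equal & $0$\\
common & arbitrary & at most $2\%$\\
arbitrary & equal or arbitrary & exactly $12.5\%$\\
\hline
\end{tabular}
\smallskip
\end{center}

Theorem~\ref{thm:hard} gives a negative answer to the third question. For every small $\gamma>0$, it is NP-hard to distinguish markets in which some participation restriction multiplies welfare by at least $9/8-\gamma$ from markets in which none multiplies it by more than $1+\gamma$. Imposing no restrictions always secures $8/9$ of the welfare of the best ones. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time rule always secures a larger constant fraction, even if it knows every trader's beliefs and endowment.

\subsection*{Connections with existing literature}

The model belongs to the literature on competition in demand schedules, which includes \citet{KM89}, \citet{Kyl89}, \citet{Vay99}, \citet{Viv11} and \citet{RW15}; see \citet{Biz26} for a recent version in production networks. The closest papers are \citet{AK24}, whose model and existence theorem we use, and \citet{MR17}. The principle that decentralisation raises price impact is due to Malamud and Rostek, and Anthropelos and Kardaras prove that price impact is monotone in the covariance matrices. Proposition~\ref{prop:comparison} puts the two facts in one statement. To our knowledge, no universal bound on the welfare gain was known in either model.

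In \citet{CD21}, \citet{RY21} and \citet{Wit21}, an order in one venue cannot be made contingent on prices in the others. Fragmentation can then improve welfare by making traders more aggressive. That channel is absent here, and our bounds do not apply to those models.

Our questions parallel those asked about Braess's paradox. In traffic networks with affine delays, deleting roads reduces equilibrium delay by a factor of at most $4/3$ \citep{RT02}, and it is NP-hard to guarantee more than is achieved by deleting none \citep{Rou06}. The form of Theorem~\ref{thm:hard} is modelled on the latter result. In traffic networks the constant $4/3$ is the price of anarchy. Here the price of anarchy is infinite, and the two equilibria must be compared directly.

For Cournot competition, \citet{LO88} showed that helping an inefficient firm may lower welfare, and \citet{Pang19} bound the inefficiency of open and restricted access. \citet{HvF13} bound the losses caused by a favourable price shock by combining the variational inequalities of two equilibria, and our proof of Theorem~\ref{thm:ceiling} starts in the same spirit. Its last step is the elementary estimate behind the Kantorovich inequality \citep[Section 7.4]{HJ13}.

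\subsection*{Structure of the paper}

Section~\ref{sec:model} describes the market and the interventions. Section~\ref{sec:welfare} states and discusses the welfare results, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{app:proofs}.

\section{Equilibrium Price Impact Before and After an Intervention}\label{sec:model}

\subsection{Traders, securities and notation}

The sets $I$ of traders and $K$ of securities are finite, and $\X:=\R^K$ has standard basis $(e_k;\,k\in K)$. Trader $i$ has access to the securities in $K_i\subseteq K$. We let $\X_i$ be the span of $(e_k;\,k\in K_i)$ and $\pi_i$ the orthogonal projection on $\X_i$. Every security is assumed to be open to at least three traders. \textbf{Full participation} means that $K_i=K$ for all $i$.

For a symmetric form $F$, we write $\ip{x}{x'}_F:=\ip{x}{Fx'}$ and $\nm{x}_F^2:=\ip{x}{x}_F$. Forms are ordered by the positive-semidefinite order $\preceq$. Bold letters denote profiles indexed by traders, and expressions involving profiles are summed over traders. For example, $\ip{\bu}{\bu'}_F:=\sum_i\ip{u_i}{u_i'}_{F_i}$ for a family $F=(F_i;\,i\in I)$.

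\subsection{Preferences and welfare}

Before payments, a position $x\in\X_i$ raises the certainty equivalent of trader $i$ by
\[
\ip{g_i}{x}-\tfrac12\nm{x}^2_{A_i},\qquad A_i:=C_i/\delta_i .
\]
Here $\delta_i>0$ is the risk tolerance and $C_i$ is the subjective covariance matrix, positive definite on $\X_i$. The vector $g_i\in\X_i$ collects expected payoffs and hedging needs. In the notation of \citet{AK24}, $A_i$ is the inverse of $B_i$. All such data arise from CARA traders with Gaussian beliefs, unit risk tolerance and zero expected payoffs: take $C_i=A_i$ and the initial portfolio $-A_i^{-1}g_i$.

We call $(K_i,A_i,g_i;\,i\in I)$ a \textbf{market}. Its feasible allocations form the space
\[
\cL:=\Big\{\bu\in\prod_{i\in I}\X_i \ \Big|\ \sum_{i\in I}u_i=0\Big\}.
\]
The \textbf{welfare} of $\bu\in\cL$ is the aggregate gain from trade, with each trader's gain evaluated under that trader's beliefs:
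\[
\mathcal W(\bu):=\ip{\bg}{\bu}-\tfrac12\nm{\bu}_A^2 .
\]

\subsection{Equilibrium in the reference market}

A trader with price impact $\Lambda_i$ demands, at prices $p$, the position $q_i\in\X_i$ that solves $(A_i+\Lambda_i)q_i=g_i-\pi_ip$. In equilibrium, $\Lambda_i$ is determined by the other traders' demand slopes. We use the following result.

\begin{thm}[\citealp{AK24}, Theorem 1.5]\label{thm:AK}
Every market has a unique family of symmetric forms $M_i$, positive definite on $\X_i$, such that
\begin{equation}\label{eq:equil}
M_i=A_i+\Lambda_i,\qquad \Lambda_i=\pi_iX_{-i}^{-1}\pi_i,\qquad X_{-i}:=\sum_{j\ne i}X_j,\qquad i\in I,
\end{equation}
where $X_j$ is the inverse of $M_j$ on $\X_j$, extended by zero on the orthogonal complement.
\end{thm}

The equilibrium prices $p$ and allocation $\bq\in\cL$ are given by $q_i=X_i(g_i-p)$ and market clearing. We set $W:=\mathcal W(\bq)$.

Price impact is the least cost at which the other traders can absorb an order, when their costs are measured by the forms $M_j$.

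\begin{lem}\label{lem:least}
For $i\in I$ and $x\in\X_i$,
\[
\nm{x}_{\Lambda_i}^2=\min\Big\{\sum_{j\ne i}\nm{u_j}^2_{M_j}\ \Big|\ \bu\in\cL,\ u_i=x\Big\}.
\]
\end{lem}

\subsection{Interventions}

\begin{defn}\label{def:intervention}
An \textbf{intervention} in a market consists of:
\begin{itemize}
\item a finite set $V$ of listings, each with its own price, and a linear map $T:\R^V\to\X$ that converts orders into net positions;
\item for each $i\in I$, a subspace $\cO_i\subseteq\R^V$ of permitted orders, with $T\cO_i\subseteq\X_i$ and $\cO_i\subseteq\sum_{j\ne i}\cO_j$;
\item for each $i\in I$, a form $\Theta_i\succeq0$ on $\cO_i$. Trader $i$ pays the levy $\frac12\nm{v}^2_{\Theta_i}$ on an order $v$.
\end{itemize}
We write $\tL:=\{\bze\in\prod_i\cO_i\mid\sum_i\zeta_i=0\}$ for the profiles of orders that clear every listing.
\end{defn}

The first condition on $\cO_i$ says that no trader gains access to new risks. It implies that $T\bze:=(T\zeta_i;\,i\in I)$ belongs to $\cL$ for $\bze\in\tL$. The second says that every order can be absorbed by the other traders.

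\begin{defn}\label{def:equilibrium}
An \textbf{equilibrium} of an intervention consists of symmetric forms $\tM_i\succeq0$ on $\cO_i$, orders $\bxi\in\tL$ and prices $\widetilde p\in\R^V$ such that, for all $i\in I$ and $v\in\cO_i$,
\begin{align}
\nm{v}^2_{\tM_i}&=\nm{Tv}^2_{A_i}+\nm{v}^2_{\Theta_i}+\nm{v}^2_{\tLa_i},\label{eq:tM}\\
\nm{v}^2_{\tLa_i}&:=\min\Big\{\sum_{j\ne i}\nm{\zeta_j}^2_{\tM_j}\ \Big|\ \bze\in\tL,\ \zeta_i=v\Big\},\label{eq:tLa}\\
\ip{\xi_i}{v}_{\tM_i}&=\ip{g_i}{Tv}-\ip{\widetilde p}{v}.\label{eq:tfoc}
\end{align}
Its allocation is $\tbq:=T\bxi$, and its welfare, including the proceeds of the levies, is $\tW:=\mathcal W(\tbq)$.
\end{defn}

Equation~\eqref{eq:tfoc} is the trader's first-order condition. The minimum in~\eqref{eq:tLa} is attained, since it is that of a nonnegative quadratic function on a nonempty affine space. When the $\tM_i$ are positive definite, the proof of Lemma~\ref{lem:least} shows that~\eqref{eq:tLa} is the usual condition that price impact be the inverse of the others' aggregate slope. We admit singular $\tM_i$ in order to include perfectly elastic arbitrage between venues. Our upper bounds hold for every equilibrium, so we need no existence or uniqueness result at this level of generality.

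The decentralised markets of \citet{MR17} are interventions in a full participation market. A listing is a pair consisting of a security and an exchange, $T$ adds up positions across exchanges, and there are no levies.

A \textbf{participation restriction} is a choice of sets $K_i'\subseteq K_i$ that leaves each security open either to at least three traders or to none. It is the intervention with $V=K$, $T=\id$, $\cO_i=\operatorname{span}(e_k;\,k\in K_i')$ and no levies. After closed securities are discarded, it is again a market, so its equilibrium allocation exists and is unique by Theorem~\ref{thm:AK}.

No intervention lowers any trader's price impact.

\begin{prop}\label{prop:comparison}
If forms $\tM_i\succeq 0$ satisfy~\eqref{eq:tM} and~\eqref{eq:tLa} for some intervention, then
\[
\nm{v}_{\tM_i}\ge\nm{Tv}_{M_i}\quad\text{and}\quad \nm{v}_{\tLa_i}\ge\nm{Tv}_{\Lambda_i},\qquad i\in I,\ v\in\cO_i .
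\]
\end{prop}

\section{Restrictions, Beliefs \& the Size of Welfare Gains}\label{sec:welfare}

\subsection{A universal bound}

Equilibrium welfare satisfies $2W=\nm{\bq}_M^2+\nm{\bq}^2_\Lambda$; see~\eqref{eq:W}. Think of $\nm{\bq}_M^2$ as a measure of volume. Then a unit of volume that is limited by price impact is worth twice as much as a unit that is limited by risk. An intervention cannot increase volume, but it can shift volume towards the more valuable trades. The next result bounds the net effect.

\begin{thm}\label{thm:ceiling}
For every market, every intervention and every equilibrium of that intervention,
\[
\tW\le\frac98\,W .
\]
More precisely, if $1\le a\le b\le2$ are such that $a\nm{\bu}_M^2\le\nm{\bu}^2_{M+\Lambda}\le b\nm{\bu}_M^2$ for all $\bu\in\cL$, then
\begin{equation}\label{eq:kant}
\tW\le\frac{(a+b)^2}{4ab}\,W .
\end{equation}
\end{thm}

The bound holds for each $\bg$. It therefore also holds in expectation, for any distribution of hedging needs, even if the intervention is chosen by a planner who observes them.

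\begin{rem}[Equilibrium can be arbitrarily inefficient]\label{rem:poa}
Take one security and three traders, with $(A_1,A_2,A_3)=(\eps,\eps,1/\eps)$ and $\bg=(1,-1,0)$. By uniqueness, $X_1=X_2$. The equation $1/X_1=\eps+1/(X_1+X_3)$ gives $\eps X_1^2\le X_3\le\eps$, so $X_1\le 1$. Since $p=0$, we get $W\le2X_1\le2$. The efficient allocation has welfare $1/\eps$, yet no intervention achieves more than $9/4$.
\end{rem}

For similar traders, the possible gain is of second order both in their heterogeneity and in the reciprocal of their number.

\begin{cor}\label{cor:similar}
Consider a full participation market with $n$ traders. If $A_*\preceq A_i\preceq\kappa A_*$ for all $i$, for some positive definite $A_*$ and some $\kappa\ge1$, then every equilibrium of every intervention satisfies
\[
\tW\le\left(1+\frac{(\kappa-1/\kappa)^2}{4(n-2)^2}\right)W .
\]
\end{cor}

The case $\kappa=1$ recovers the result of \citet{MR17} that centralisation is optimal under common beliefs and equal risk aversions.

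\subsection{Common beliefs on second moments}

Corollary~\ref{cor:similar} gives nothing when risk tolerances are very unequal. Common covariance beliefs nevertheless force a bound well below $9/8$.

\begin{thm}\label{thm:common}
Consider a full participation market in which $C_i=C$ for all $i$, with arbitrary $(\delta_i,g_i;\,i\in I)$. Every equilibrium of every intervention satisfies
\[
\tW\le\frac{51}{50}\,W .
\]
\end{thm}

The proof uses an effect that Theorem~\ref{thm:ceiling} ignores. To make a given trader trade more, an intervention must distort that trader's counterparties, and this raises the trader's own price impact. Lemma~\ref{lem:one} quantifies the trade-off for each trader in any market. Under common beliefs, each trader has the same share of market depth in every portfolio. These shares add up to one, so the individual inequalities can be averaged.

\subsection{Under different beliefs, the bound is sharp}

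\begin{thm}\label{thm:sharp}
For every $\gamma>0$, there is a full participation market with equal risk tolerances and $W>0$ in which barring one trader from one security gives
\[
\tW\ge\Big(\frac98-\gamma\Big)W .
\]
All other traders have $g_i=0$.
\end{thm}

Here is an informal description of the market; the estimates are in \S\ref{app:family}--\S\ref{app:welfare}. One client buys $c$ units of a liquid security and $t$ units of an index of many illiquid ones. The first trade is limited by risk and the second by price impact. After scaling, the client approximately maximises
\[
t+4c-2c^2-\tfrac12t^2 .
\]
Each illiquid security is supplied by two dealers who regard it as almost riskless. The term $t^2/2$ is thus a transfer to them, and welfare is approximately $t+4c-2c^2$. The unrestricted choice is $(t,c)=(1,1)$, with welfare $3$.

The client also believes that any mismatch between $t$ and $2c$ is very risky unless it is offset with a further liquid security. A ban on that security forces $t\approx2c$. The choice becomes $(3/2,3/4)$, with welfare $27/8$.

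The ban also reduces the liquidity that the client supplies, which raises everybody's price impact. In our market this effect is negligible, because the client is a minor participant in each dealer's speciality. Disagreement is what allows many dealers to be large at once, each in a different security. Segmentation already present in the reference market can play the same role, so full participation cannot be dropped from Theorem~\ref{thm:common}.

\begin{prop}\label{prop:segmented}
For every $\gamma>0$, there is a market with a common covariance matrix, unequal risk tolerances, restricted participation and $W>0$, in which barring one trader from one further security gives $\tW\ge(9/8-\gamma)W$.
\end{prop}

\subsection{Beneficial restrictions are hard to recognise}

For a full participation market, let $W^\star$ be the largest equilibrium welfare over all participation restrictions, including the one that restricts nobody. Theorem~\ref{thm:ceiling} gives $W\le W^\star\le\frac98W$. The input in the next statement is the list $(A_i,g_i;\,i\in I)$, with rational entries written in binary.

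\begin{thm}\label{thm:hard}
Fix $\gamma\in(0,1/16)$, and consider full participation markets with equal risk tolerances, arbitrary covariance beliefs and $W>0$.
\begin{enumerate}
\item It is NP-hard to distinguish markets with $W^\star\ge(9/8-\gamma)W$ from markets with $W^\star\le(1+\gamma)W$.
\item Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a participation restriction whose welfare is at least $(8/9+\gamma)W^\star$.
\end{enumerate}
Both statements hold with a number of traders that depends only on $\gamma$, and with $g_i=0$ for all traders but one.
\end{thm}

For example, unless $\mathrm P=\mathrm{NP}$, no condition on the primitives that can be checked in polynomial time separates the markets where restrictions add $12\%$ from those where they add at most $0.01\%$.

\section{Conclusive Remarks}\label{sec:conclusion}

In the linear-quadratic double auction with price-contingent demands, restrictions, decentralisation and quadratic levies add at most one eighth to the gains from trade. A market that loses most of its potential surplus to price impact cannot be repaired by these instruments. This supports the recommendation of \citet{AK24} to seek welfare in greater competitiveness rather than in adjustments of participation rules.

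Their emphasis on second moments is also confirmed. Relative to full participation, differences in risk aversion alone can make an intervention worth at most $2\%$. Disagreement on covariances can make a single ban worth arbitrarily close to $12.5\%$.

The markets that approach $9/8$ have many traders and extreme disagreement, and Corollary~\ref{cor:similar} shows that mild heterogeneity yields much less. The hardness result is likewise a worst-case statement, and it uses badly conditioned covariance matrices. We leave open the complexity of the problem for well-conditioned beliefs, and the optimal constant in Theorem~\ref{thm:common}. That constant exceeds one by the examples of \citet{MR17}.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:least}, and basic identities}\label{app:basic}

For $x\in\X_i$, let $\bZ_ix\in\cL$ have $i$th component $x$ and $j$th component $-X_jX_{-i}^{-1}x$ for $j\ne i$. Since $M_jX_j=\pi_j$, every $\bu\in\cL$ satisfies
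\begin{equation}\label{eq:Z}
\ip{\bu}{\bZ_ix}_M=\ip{u_i}{x}_{M_i}-\sum_{j\ne i}\ip{u_j}{X_{-i}^{-1}x}=\ip{u_i}{x}_{M_i+\Lambda_i}.
\end{equation}
Thus every element of $\cL$ with zero $i$th component is $M$-orthogonal to the range of $\bZ_i$. It follows that
\begin{equation}\label{eq:pyth}
\nm{\bu}_M^2=\nm{u_i}^2_{M_i+\Lambda_i}+\nm{\bu-\bZ_iu_i}_M^2,\qquad\bu\in\cL .
\end{equation}
Subtracting $\nm{u_i}^2_{M_i}$ from both sides proves Lemma~\ref{lem:least}.

Next, $M_iq_i=g_i-\pi_ip$ and $\sum_iu_i=0$ give
\begin{equation}\label{eq:foc}
\ip{\bg}{\bu}=\ip{\bq}{\bu}_M,\qquad\bu\in\cL .
\end{equation}
Since $2M-A=M+\Lambda$, the choice $\bu=\bq$ yields
\begin{equation}\label{eq:W}
2W=2\nm{\bq}_M^2-\nm{\bq}_A^2=\nm{\bq}^2_{M+\Lambda}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:comparison}}

We use the standard scaling argument for concave monotone maps \citep{Kra64}. Choose $\sigma\in(0,1]$ with $A_i\succeq\sigma M_i$ for all $i$. Let $\tau$ be the largest number in $[0,1]$ such that $\nm{v}^2_{\tM_i}\ge\tau\nm{Tv}^2_{M_i}$ for all $i$ and all $v\in\cO_i$. Since $T$ maps $\tL$ into $\cL$, equation~\eqref{eq:tLa} and Lemma~\ref{lem:least} give $\nm{v}^2_{\tLa_i}\ge\tau\nm{Tv}^2_{\Lambda_i}$. By~\eqref{eq:tM},
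\[
\nm{v}^2_{\tM_i}\ge\tau\nm{Tv}^2_{M_i}+(1-\tau)\nm{Tv}^2_{A_i}\ge\big(\tau+\sigma(1-\tau)\big)\nm{Tv}^2_{M_i}.
\]
Maximality forces $\tau=1$, which proves both claims. \qed

\subsection{Proof of Theorem~\ref{thm:ceiling}}\label{app:ceiling}

Fix an equilibrium of an intervention. By Proposition~\ref{prop:comparison}, the form $R_i$ on $\cO_i$ given by
\[
\nm{v}^2_{R_i}:=\nm{v}^2_{\tM_i}-\nm{Tv}^2_{M_i}
\]
is nonnegative. Set $\bD:=\tbq-\bq$, $E_i:=\nm{\xi_i}^2_{R_i}$ and $E:=\sum_iE_i$.

For $\bze\in\tL$, summing~\eqref{eq:tfoc} over traders gives $\ip{\bg}{T\bze}=\ip{\tbq}{T\bze}_M+\ip{\bxi}{\bze}_R$. Comparing with~\eqref{eq:foc}, we obtain
\begin{equation}\label{eq:key}
\ip{\bD}{T\bze}_M=-\ip{\bxi}{\bze}_R,\qquad\bze\in\tL .
\end{equation}
In particular, for $\bze=\bxi$,
\begin{equation}\label{eq:E}
\ip{\bq}{\tbq}_M-\nm{\tbq}_M^2=-\ip{\bD}{\tbq}_M=E\ge0 .
\end{equation}

Let $G$ be the $M$-self-adjoint operator on $\cL$ defined by $\ip{\bu}{G\bu'}_M=\ip{\bu}{\bu'}_{M+\Lambda}$. Its spectrum lies in $[a,b]$, and so does that of $a+b-G$. By~\eqref{eq:foc} and~\eqref{eq:W},
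\[
2W=\ip{\bq}{G\bq}_M,\qquad 2\tW=2\ip{\bq}{\tbq}_M-\ip{\tbq}{(2-G)\tbq}_M .
\]
Add the nonnegative quantity $(a+b-2)E$ to the second expression and complete the square:
\begin{align*}
2\tW&\le(a+b)\ip{\bq}{\tbq}_M-\ip{\tbq}{(a+b-G)\tbq}_M\\
&\le\frac{(a+b)^2}{4}\ip{\bq}{(a+b-G)^{-1}\bq}_M .
\end{align*}
For $\lambda\in[a,b]$ we have $\lambda(a+b-\lambda)\ge ab$. Hence $(a+b-G)^{-1}\preceq G/(ab)$, and~\eqref{eq:kant} follows. Finally, $0\preceq\Lambda_i\preceq M_i$ shows that $a=1$ and $b=2$ are always admissible, which gives $9/8$. \qed

\subsection{Proof of Corollary~\ref{cor:similar}}

Increasing the matrices $A_i$ has the same effect on~\eqref{eq:equil} as imposing levies. By Proposition~\ref{prop:comparison}, it therefore increases all price impacts. If all $n$ traders have the matrix $A_*$, then~\eqref{eq:equil} is solved by $\Lambda_i=A_*/(n-2)$. In the given market we thus have $A_*\preceq(n-2)\Lambda_i\preceq\kappa A_*$, and so
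\[
\ell_-A_i\preceq\Lambda_i\preceq \ell_+A_i,\qquad \ell_\pm:=\frac{\kappa^{\pm1}}{n-2}.
\]
We may take $a=1+\ell_-/(1+\ell_-)$ and $b=1+\ell_+/(1+\ell_+)$ in Theorem~\ref{thm:ceiling}. Then $b-a\le \ell_+-\ell_-$, and
\[
\frac{(a+b)^2}{4ab}=1+\frac{(b-a)^2}{4ab}\le1+\frac{(\ell_+-\ell_-)^2}{4},
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:common}}

We keep the notation of \S\ref{app:ceiling}. The following lemma holds in every market.

\begin{lem}\label{lem:one}
For each $i\in I$,
\[
2\ip{\Delta_i}{\tq_i}_{M_i+\Lambda_i}\le(\sqrt2-1)\big(\nm{\bD}_M^2-\nm{\Delta_i}^2_{M_i+\Lambda_i}+E\big).
\]
\end{lem}

\begin{proof}
Let $\bze\in\tL$ attain the minimum in~\eqref{eq:tLa} for $v=\xi_i$, and put $\bh:=T\bze-\bZ_i\tq_i$. Then $\bh\in\cL$ and $h_i=0$. By~\eqref{eq:tM} and~\eqref{eq:pyth},
\begin{equation}\label{eq:Ei}
\begin{split}
E_i&\ge\nm{\xi_i}^2_{\tLa_i}-\nm{\tq_i}^2_{\Lambda_i}
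=\sum_{j\ne i}\nm{\zeta_j}^2_{R_j}+\nm{T\bze}_M^2-\nm{\tq_i}^2_{M_i+\Lambda_i}\\
&=\sum_{j\ne i}\nm{\zeta_j}^2_{R_j}+\nm{\bh}_M^2 .
\end{split}
\end{equation}
Using~\eqref{eq:Z}, then~\eqref{eq:key} and the orthogonality of $\bh$ to the range of $\bZ_i$, we find
\begin{align*}
\ip{\Delta_i}{\tq_i}_{M_i+\Lambda_i}&=\ip{\bD}{T\bze}_M-\ip{\bD}{\bh}_M\\
&=-E_i-\sum_{j\ne i}\ip{\xi_j}{\zeta_j}_{R_j}-\ip{\bD-\bZ_i\Delta_i}{\bh}_M .
\end{align*}
Let $F_i:=\nm{\bD}_M^2-\nm{\Delta_i}^2_{M_i+\Lambda_i}+E$. By~\eqref{eq:pyth},
\[
F_i-E_i=\sum_{j\ne i}\nm{\xi_j}^2_{R_j}+\nm{\bD-\bZ_i\Delta_i}_M^2 .
\]
The Cauchy--Schwarz inequality and~\eqref{eq:Ei} now give
\begin{align*}
2\ip{\Delta_i}{\tq_i}_{M_i+\Lambda_i}&\le-2E_i+2\sqrt{E_i(F_i-E_i)}\\
&\le-2E_i+(\sqrt2+1)E_i+(\sqrt2-1)(F_i-E_i)=(\sqrt2-1)F_i .\qedhere
\end{align*}
\end{proof}

Assume now full participation and $C_i=C$ for all $i$. Let $(\eta_i;\,i\in I)$ be the equilibrium slopes of the one-security market with coefficients $1/\delta_i$. The matrices $X_i=\eta_iC^{-1}$ solve~\eqref{eq:equil}, so they are the equilibrium slopes. Hence $M_i=C/\eta_i$ and $\Lambda_i=C/\sum_{j\ne i}\eta_j$. With $\theta_i:=\eta_i/\sum_j\eta_j$, this gives
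\[
\Lambda_i=\theta_i(M_i+\Lambda_i),\qquad\sum_{i\in I}\theta_i=1 .
\]
Write $\alpha:=\ip{\bD}{\tbq}_A$ and $\beta:=\ip{\bD}{\tbq}_\Lambda$. Average the inequalities of Lemma~\ref{lem:one} with weights $\theta_i$. Since $M-\Lambda=A$ and $\sqrt2-1<5/12$, we obtain
\begin{equation}\label{eq:beta}
2\beta\le\tfrac5{12}\big(\nm{\bD}_A^2+E\big).
\end{equation}

By~\eqref{eq:E} we have $\alpha+\beta+E=0$. Together with~\eqref{eq:foc}, equation~\eqref{eq:E} also gives
\begin{equation}\label{eq:tW}
2\tW=\nm{\tbq}^2_{M+\Lambda}+2E=\nm{\tbq}_A^2+2\nm{\tbq}_\Lambda^2+2E .
\end{equation}
Expanding $2W=\nm{\tbq-\bD}^2_{M+\Lambda}$ and subtracting, we get
\[
2(\tW-W)=2\beta-\nm{\bD}_A^2-2\nm{\bD}^2_\Lambda .
\]
Split $2\beta=\frac45\beta+\frac65\beta$, bound the second part by~\eqref{eq:beta}, and subtract $\frac6{25}(\alpha+\beta+E)=0$. Completing two squares then gives
\begin{align*}
2(\tW-W)&\le\Big(-\tfrac6{25}\alpha-\tfrac34\nm{\bD}_A^2\Big)+\Big(\tfrac{14}{25}\beta-2\nm{\bD}_\Lambda^2\Big)+\tfrac1{100}E\\
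&\le\tfrac{12}{625}\nm{\tbq}_A^2+\tfrac{49}{1250}\nm{\tbq}_\Lambda^2+\tfrac1{100}E .
\end{align*}
The three coefficients are at most $\frac1{51}$, $\frac2{51}$ and $\frac2{51}$, respectively. By~\eqref{eq:tW}, we conclude that $\tW-W\le\tW/51$. \qed

\subsection{A family of markets}\label{app:family}

Theorems~\ref{thm:sharp} and~\ref{thm:hard} come from one construction. An instance of \textsc{Subset Sum} consists of positive integers $w_1,\dots,w_r$ and an integer $w_0\ge0$. A \emph{solution} is a set $S\subseteq\{1,\dots,r\}$ with $\sum_{l\in S}w_l=w_0$. Deciding whether a solution exists is NP-complete \citep{Kar72}. Theorem~\ref{thm:sharp} needs only the trivial instance $r=0$, $w_0=0$, whose solution is $S=\emptyset$.

Fix an instance and a number $\eps$ such that $1/\eps\ge10$ is an integer. Put
\[
N:=\eps^{-3},\qquad\Omega:=10\Big(1+\sum_{l=0}^rw_l\Big),\qquad H:=\frac{\Omega^4}{\eps^2},\qquad\Gamma:=\frac{2N-2}{\eps}.
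\]
All constants implied by the notation $O(\cdot)$ below are absolute. They depend neither on the instance nor on the restriction under consideration.

There are $N$ \emph{thin} and $2r+2$ \emph{deep} securities. A portfolio is written as
\[
x=(x_1,\dots,x_N;\ c,\ s,\ y_1,\dots,y_r,\ z_1,\dots,z_r),
\]
and each deep security is named after its coordinate. Define
\begin{gather*}
t:=\frac1N\sum_{k=1}^Nx_k,\qquad\rho_0:=s-t+2c+10\Big(\sum_{l=1}^rw_ly_l-w_0c\Big),\\
\rho_l:=y_l+z_l-c\quad(1\le l\le r),\qquad P(x):=\sum_{k=1}^N(x_k-t)^2+\sum_{l=0}^r\rho_l^2 .
\end{gather*}
For another portfolio $h$, we write $t(h)$, $c(h)$, and so on.

There are $2N+1$ traders, with full participation and unit risk tolerance. Trader $0$, the \emph{client}, has
\[
\ip{g_0}{x}=N(t+4c),\qquad\nm{x}^2_{A_0}=N\Big(2\eps t^2+4c^2+\frac1H\sum_{l=1}^ry_l^2+HP(x)\Big).
\]
This form is positive definite, because $t=c=0$, $y=0$ and $P(x)=0$ imply $x=0$. Let $\bar A$ be the largest diagonal entry of $A_0$, and put
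\[
d:=\frac1{H^2(2+\bar A)} .
\]
The other traders are \emph{dealers}. Each dealer $i$ has a thin \emph{home} security $k(i)$, and each thin security is home to exactly two dealers. A dealer has $g_i=0$ and a diagonal matrix $A_i$. Its entry is $\eps$ at the home security, $\Gamma$ at every other thin security, and $d$ at every deep security.

\subsection{Price impact in these markets}

\begin{lem}\label{lem:impact}
Under any participation restriction, including full participation, the following hold for all portfolios accessible to the trader concerned.
\begin{enumerate}
\item For each dealer $i$, $\nm{x}^2_{\tLa_i}\ge(1-2\eps)x_{k(i)}^2$. For the client, $2\nm{x}^2_{\tLa_0}\ge(1-2\eps)Nt^2$.
\item If $k$ is a deep security, then $2\nm{e_k}^2_{\tLa_0}\le1/H$.
\item If no dealer is restricted and $x$ is supported on thin securities, then $2\nm{x}^2_{\tLa_0}\le(1+\eps)\sum_{k=1}^Nx_k^2$.
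\end{enumerate}
\end{lem}

\begin{proof}
(1) By Proposition~\ref{prop:comparison}, it suffices to treat full participation. Fix a thin security $k$. Writing $x_k=t+(x_k-t)$ and applying the Cauchy--Schwarz inequality, we have
\[
x_k^2\le\Big(\frac1{2N\eps}+\frac1{NH}\Big)\nm{x}^2_{A_0}\le\eps^2\nm{x}^2_{A_0}.
\]
Hence $X_0(k,k)\le A_0^{-1}(k,k)\le\eps^2$. Each of the $2N-2$ dealers $j$ with $k(j)\ne k$ has $X_j(k,k)\le1/\Gamma$, and these bounds add up to $\eps$.

Let $\chi$ be the larger of the entries $X_i(k,k)$ of the two dealers with home $k$, and let $\nu:=\eps+\eps^2$. For either of these dealers, $X_{-i}(k,k)\le\chi+\nu$. Since $x_k^2\le X_{-i}(k,k)\ip{x}{X_{-i}^{-1}x}$, it follows that
\[
\Lambda_i\succeq\frac{e_ke_k^\top}{\chi+\nu},\qquad X_i\preceq\Big(A_i+\frac{e_ke_k^\top}{\chi+\nu}\Big)^{-1}.
\]
The last matrix is diagonal, so $1/\chi\ge\eps+1/(\chi+\nu)$. This gives $\eps\chi^2\le\nu$. Thus $\chi\le1+\eps/2$ and $\chi+\nu\le1+2\eps$, which proves the claim for dealers.

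Consequently, $X_i\preceq(A_i+(1-2\eps)e_{k(i)}e_{k(i)}^\top)^{-1}$ for every dealer. Summing, we see that $X_{-0}$ is dominated by a positive diagonal matrix whose thin entries equal $2/(1-\eps)+\eps\le2/(1-2\eps)$. Inverting gives
\[
2\nm{x}^2_{\Lambda_0}\ge(1-2\eps)\sum_{k=1}^Nx_k^2\ge(1-2\eps)Nt^2 .
\]

(2) Since the client has access to $k$, so do at least two dealers $i$ and $i'$. Put $\mu_j:=\nm{e_k}^2_{\tM_j}>0$ for $j\in\{0,i,i'\}$, and suppose that $\mu:=\mu_i\ge\mu_{i'}$. In~\eqref{eq:tLa}, split the client's order $e_k$ equally between $i$ and $i'$. This gives
\[
\nm{e_k}^2_{\tLa_0}\le\mu/2,\qquad\text{and so}\qquad\mu_0\le\bar A+\mu/2 .
\]
Splitting the order $e_k$ of dealer $i$ optimally between $i'$ and the client gives $\mu\le d+\mu\mu_0/(\mu+\mu_0)$. Therefore $\mu^2\le d(\mu+\mu_0)\le d(2\mu+\bar A)$. The function $\mu\mapsto\mu^2/(2\mu+\bar A)$ is strictly increasing, and it is at least $d$ at $\mu=1/H$. Hence $\mu\le1/H$.

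(3) Take the restricted market as the reference market. Consider the intervention in it with $V=K$, $T=\id$ and $\cO_0=\{0\}$, in which each dealer may trade exactly the thin securities. On the thin securities, give dealer $i$ the diagonal form $\widehat M_i:=A_i+\id$. The price impact $\widehat\Lambda_i$ that~\eqref{eq:tLa} associates with these forms is diagonal. Its home entry is
\[
\Big(\frac1{1+\eps}+\frac{\eps\Gamma}{\Gamma+1}\Big)^{-1}\le1,
\]
because $\Gamma\ge1/\eps$. Its other entries are at most $(1+\eps)/2\le1$. Thus the forms $\widehat M_i$ satisfy~\eqref{eq:tM} with levies $\Theta_i:=\id-\widehat\Lambda_i\succeq0$. Proposition~\ref{prop:comparison} gives
\[
\nm{e_{k(i)}}^2_{\tM_i}\le\nm{e_{k(i)}}^2_{\widehat M_i}=1+\eps .
\]
The claim follows by splitting each $x_k$ equally between the two dealers with home $k$.
\end{proof}

\subsection{Welfare in these markets}\label{app:welfare}

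Fix a participation restriction. The restricted market is itself a market, so the identities of \S\ref{app:basic} apply to it. From now on, $x:=\tq_0$ is the client's equilibrium position, and $t$, $c$ and $\rho_l$ refer to $x$. On the portfolios accessible to the client, define a quadratic form $Q$ by
\[
\frac1N\nm{h}^2_{A_0+2\tLa_0}=t(h)^2+4c(h)^2+\nm{h}_Q^2 .
\]
Lemma~\ref{lem:impact}(1) shows that $\nm{h}_Q^2\ge HP(h)\ge0$.

Apply~\eqref{eq:foc} to $\bZ_0h$ and use~\eqref{eq:Z}. Since the dealers have $g_i=0$, we get $\ip{g_0}{h}=\ip{x}{h}_{A_0+2\tLa_0}$ for every accessible $h$, that is,
\begin{equation}\label{eq:client}
(t-1)\,t(h)+4(c-1)\,c(h)+\ip{x}{h}_Q=0 .
\end{equation}
Equivalently, $x$ minimises over accessible portfolios the convex function
\[
J(h):=(t(h)-1)^2+4(c(h)-1)^2+\nm{h}_Q^2 .
\]
Take $h=x$ in~\eqref{eq:client} and use $(t+4c)^2\le5(t^2+4c^2)$. This gives
\begin{equation}\label{eq:apriori}
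t^2+4c^2+\nm{x}_Q^2=t+4c\le5 .
\end{equation}
In particular, $t$ and $c$ are $O(1)$, and
\begin{equation}\label{eq:rho}
|\rho_l|\le\sqrt{5/H}\le3\eps/\Omega^2,\qquad0\le l\le r .
\end{equation}

\begin{lem}\label{lem:welfare}
Under any participation restriction,
\[
\tfrac12(t+4c+t^2)-O(\sqrt\eps)\le\tW/N\le t+4c-2c^2 .
\]
\end{lem}

\begin{proof}
The upper bound follows from $\nm{\tbq}_A^2\ge4Nc^2$.

For the lower bound, \eqref{eq:foc} gives $\nm{\tbq}^2_{\tM}=N(t+4c)\le5N$. By~\eqref{eq:W} and Lemma~\ref{lem:impact}(1),
\[
2\tW\ge N(t+4c)+(1-2\eps)\Big(\frac{Nt^2}2+\sum_{i\ne0}\ip{\tq_i}{e_{k(i)}}^2\Big).
\]
The dealers' thin holdings add up to $-Nt$. Among them are $2N(N-1)$ holdings outside home securities, whose squares add up to at most $\nm{\tbq}_A^2/\Gamma\le5N/\Gamma$. By the Cauchy--Schwarz inequality, the sum of these holdings is at most $N\sqrt{5\eps}$ in absolute value. The $2N$ home holdings therefore add up to $-N(t+O(\sqrt\eps))$, and their squares add up to at least $N(t^2/2-O(\sqrt\eps))$.
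\end{proof}

Call $h$ a \emph{test portfolio} if it is accessible to the client, $P(h)=0$, $|t(h)|\le2$, and all its deep coordinates are at most $\Omega$ in absolute value. There are $2r+2\le\Omega$ deep coordinates, so the deep part $h^{\mathrm d}$ of $h$ has $\ell^1$-norm at most $\Omega^2$. Hence $H^{-1}\sum_ly_l(h)^2\le\eps^2$. By Lemma~\ref{lem:impact}(2) and the triangle inequality, also $2\nm{h^{\mathrm d}}^2_{\tLa_0}\le\eps^2$. All thin coordinates of $h$ equal $t(h)$. Therefore,
\begin{equation}\label{eq:test0}
\nm{h}_Q^2\le2\eps^2\quad\text{if }t(h)=0 .
\end{equation}
If no dealer is restricted, Lemma~\ref{lem:impact}(3) gives $\frac2N\nm{h}^2_{\tLa_0}\le(\sqrt{1+\eps}\,|t(h)|+\eps)^2$. Thus,
\begin{equation}\label{eq:test1}
\nm{h}_Q^2=O(\eps)\quad\text{if no dealer is restricted}.
\end{equation}

Say that a participation restriction \emph{encodes} $S\subseteq\{1,\dots,r\}$ if the deep securities closed to the client are exactly $s$, the $z_l$ with $l\in S$, and the $y_l$ with $l\notin S$. In that case the client holds $s=0$, $y_l=c+\rho_l$ for $l\in S$, and $y_l=0$ for $l\notin S$. The definition of $\rho_0$ and~\eqref{eq:rho} then give
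\begin{equation}\label{eq:tie}
t=\Big(2+10\Big(\sum_{l\in S}w_l-w_0\Big)\Big)c+O(\eps).
\end{equation}

\begin{lem}\label{lem:three}
The markets of \S\ref{app:family} have the following properties.
\begin{enumerate}
\item Under full participation, $W/N=3+O(\sqrt\eps)$.
\item If a restriction encodes a solution and imposes no other bans, then $\tW/N=27/8+O(\sqrt\eps)$.
\item If a restriction does not encode a solution, then $\tW/N\le3+O(\eps)$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $h$ have all thin coordinates equal to $1$, and deep coordinates $c=1$, $s=10w_0-1$, $y_l=0$ and $z_l=1$. It is a test portfolio, and~\eqref{eq:test1} gives $J(x)\le J(h)=O(\eps)$. Hence $t$ and $c$ are both $1+O(\sqrt\eps)$, and Lemma~\ref{lem:welfare} gives the claim.

(2) Let $S$ be the encoded solution. Let $h$ have all thin coordinates equal to $3/2$, with $c=3/4$ and $s=0$. Put $(y_l,z_l)=(3/4,0)$ for $l\in S$, and $(y_l,z_l)=(0,3/4)$ otherwise. This is a test portfolio, so~\eqref{eq:test1} gives $J(x)\le J(h)=1/2+O(\eps)$. On the other hand, $2c=t+O(\eps)$ by~\eqref{eq:tie}, and so
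\[
J(x)\ge(t-1)^2+(t-2)^2-O(\eps)=\tfrac12+2\big(t-\tfrac32\big)^2-O(\eps).
\]
Hence $t=3/2+O(\sqrt\eps)$ and $c=3/4+O(\sqrt\eps)$. Both bounds in Lemma~\ref{lem:welfare} are then $27/8+O(\sqrt\eps)$.

(3) The restriction may now affect any trader and any security. We distinguish three cases, according to the client's access to the deep securities.

\emph{Case A: the client is barred from $c$, or from both $y_l$ and $z_l$ for some $l$.} Then $c=O(\eps)$ by~\eqref{eq:rho}.

\emph{Case B: the restriction encodes a set $S$ that is not a solution.} The coefficient of $c$ in~\eqref{eq:tie} is then at least $8$ in absolute value.

In both cases, $4|c|\le|t|/2+O(\eps)$. Since $t^2\le t+4c$ by~\eqref{eq:apriori}, Lemma~\ref{lem:welfare} gives
\[
\tW/N\le t+4c\le2(t+4c)-t^2\le3|t|-t^2+O(\eps)\le\tfrac94+O(\eps).
\]

\emph{Case C: neither of the above holds.} The restriction then encodes no set. The client has access to $c$, and to at least one of $y_l,z_l$ for each $l$. In addition, the client has access either to $s$, or to both $y_m$ and $z_m$ for some $m$.

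We construct a test portfolio $h$ with $t(h)=0$ and $c(h)=1$. Set its thin coordinates to zero, and let each pair $(y_l,z_l)$ be $(1,0)$ or $(0,1)$, as access permits. If $s$ is accessible, choose it so that $\rho_0(h)=0$; then $|s(h)|\le\Omega$. Otherwise, set $s(h)=0$, change $y_m(h)$ so that $\rho_0(h)=0$, and put $z_m(h)=1-y_m(h)$; then $|y_m(h)|\le\Omega/10$. Either way, $h$ is a test portfolio.

By~\eqref{eq:client}, \eqref{eq:apriori} and~\eqref{eq:test0},
\[
4|c-1|=|\ip{x}{h}_Q|\le\sqrt{10}\,\eps .
\]
Now~\eqref{eq:apriori} gives $t^2\le t+4c(1-c)=t+O(\eps)$, so $t\le1+O(\eps)$. Since $4c-2c^2\le2$, Lemma~\ref{lem:welfare} yields $\tW/N\le3+O(\eps)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

Take the instance $r=0$, $w_0=0$. Barring the client from the single security $s$ encodes the solution $S=\emptyset$. By parts (1) and (2) of Lemma~\ref{lem:three}, for small $\eps$ we have $W>0$ and $\tW/W=9/8+O(\sqrt\eps)$. \qed

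\subsection{Proof of Proposition~\ref{prop:segmented}}

Start from the market used for Theorem~\ref{thm:sharp}, and let $C:=A_0$ be the common covariance matrix. Keep the client, with $\delta_0=1$. Replace each dealer $i$ by traders $(i,k)$, $k\in K$, where $(i,k)$ has access only to security $k$, has $g_{(i,k)}=0$, and has risk tolerance $C(k,k)/A_i(k,k)$. The coefficient of this trader's quadratic term is then $A_i(k,k)$. This market takes the place of the full participation market.

Every bound on a dealer's slope or price impact in the proof of Lemma~\ref{lem:impact} is a diagonal matrix. The same computations give the $k$th entry of that matrix as the corresponding bound for trader $(i,k)$. Indeed, each thin security still has, besides the client, two traders with coefficient $\eps$ and $2N-2$ traders with coefficient $\Gamma$, and each deep security has $2N$ traders with coefficient $d$. Hence Lemma~\ref{lem:impact} remains valid, with $(i,k(i))$ in place of dealer $i$ in part (1).

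Lemma~\ref{lem:welfare} and parts (1) and (2) of Lemma~\ref{lem:three} use the dealers only through Lemma~\ref{lem:impact}, their zero vectors $g_i$, and the coefficient $\Gamma$ of the non-home holdings. Barring the client from $s$ therefore again gives $\tW/W=9/8+O(\sqrt\eps)$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

Fix $\eps$ sufficiently small in terms of $\gamma$ alone. The market of \S\ref{app:family} then has a fixed number $2N+1$ of traders and $N+2r+2$ securities. Its data are rational and can be computed in time polynomial in the length of the \textsc{Subset Sum} instance. By Lemma~\ref{lem:three}(1), $W>0$.

If the instance has a solution, parts (1) and (2) of Lemma~\ref{lem:three} give $W^\star/W\ge9/8-O(\sqrt\eps)\ge9/8-\gamma$. If it has none, no restriction encodes a solution, and parts (1) and (3) give $W^\star/W\le1+O(\sqrt\eps)\le1+\gamma$. This proves the first statement.

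Suppose that an algorithm as in the second statement exists, and run it on this market. If the instance has a solution, the output has welfare at least
\[
\Big(\frac89+\gamma\Big)\Big(\frac{27}8-O(\sqrt\eps)\Big)N\ge(3+3\gamma)N .
\]
By Lemma~\ref{lem:three}(3), the output then encodes a solution. Whether a restriction encodes a solution can be checked in polynomial time, so the algorithm decides \textsc{Subset Sum}. \qed

\end{document}
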